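# Safe Exploration of Unknown Stochastic Systems with Optimal Regret using Logarithmic Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of learning to control a diffusion that must never leave a given compact set. The drift and input matrix depend linearly on an unknown parameter, and neither a safe policy nor a bound on the parameter is available. We show that the optimal safe policy is a safeguarding controller, built from a logarithmic barrier function, plus a term of lower order. This leads to one learning policy that is safe with probability one and has regret $\tilde O(\sqrt T)$ against all safe policies that know the dynamics. Under an explicit boundary condition, the safeguarding term excites the system, and the same policy has regret at most $c^*\log T+O(1)$ with a locally minimax optimal constant. For fully unknown linear systems, the optimal regret has order $\log T$ with as many inputs as states, and order $\sqrt T$, up to logarithms, with more inputs.

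## 1 Introduction

A controller that learns on a physical system must respect state constraints before it has an accurate model. Its performance is naturally measured by its regret, the excess cost over the best safe policy designed with knowledge of the dynamics. Existing regret bounds relax this problem in several ways. They supply the learner with a safe initial policy, allow a positive probability of violation, or compare only with a restricted class of controllers. To the best of our knowledge, the optimal regret without these relaxations has not been determined under unbounded noise, even for a scalar linear system.

We address this problem in continuous time using an idea of Cohen and Belta [7]. They add a safeguarding controller $-c\,g^T\nabla B$, where $B$ blows up on the boundary of the safe set, to a learned policy, so that safety does not depend on convergence of the learning scheme. Their systems are deterministic, their input matrix $g$ is known, and they do not study regret. Under Brownian noise, we find that a suitably tuned safeguarding controller is the leading part of the optimal policy. It tolerates every model error that least squares leaves uncorrected, and its singularity supplies the excitation needed to learn $g$.

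**Related work.** For constrained linear quadratic regulation (LQR) in discrete time, Li et al. [15] obtain regret $\tilde O(T^{2/3})$ against linear policies under bounded noise. Schiffer and Janson [20] obtain $\tilde O(\sqrt T)$ for scalar systems against truncated linear policies, and observe that active constraints accelerate estimation. Hutchinson et al. [11] obtain $\tilde O(\sqrt T)$ in any dimension, under chance constraints and against linear policies. All three assume a known safe policy. Saligrama [19] compares with a safe oracle, as we do. He shows that regret can be linear, and obtains $O(\sqrt{T\log T})$ when a repeatable safe experiment exists. Our model differs from these discrete-time models, in which almost sure confinement under Gaussian process noise is impossible. For diffusions, the reflection strategies of [5] let the state run freely during exploration. Barrier functions are used for stochastic systems in [6,22] and for unknown deterministic systems in [23].

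Without constraints, learning the LQR costs order $\sqrt T$ in general [21,25]. Logarithmic regret is known under identifiability conditions [4,13,17,24] and in episodic diffusion models [3]. Our distinction between the two rates parallels [17,25]. We take optimism and determinant-triggered updates from [1], and use the van Trees method [10] in the spirit of [25]. Finally, Lasry and Lions [14] found the logarithmic blow-up of the value function for known dynamics with $g=I_n$; see also [18]. Since our Hamiltonian need not be coercive, we prove the required estimates directly.

**Contributions.** First, we construct the optimal safe policy for possibly underactuated systems and control its dependence on the parameter up to the boundary. Second, we give a learning policy that is almost surely safe without excitation conditions or knowledge of the control direction. Third, we bound its regret and prove lower bounds that match in the leading constant in the logarithmic regime, and up to logarithms in the square-root regime.

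**Notation.** Gradients are column vectors, $\|v\|_S^2:=v^TSv$, $\operatorname{osc}W:=\sup W-\inf W$, and $\mathcal B_r(x)$ is the open ball of radius $r$ about $x$. The symbol $\tilde O$ hides powers of $\log T$. Constants $C,c>0$ may change from line to line. They may depend on the problem data, locally uniformly in the true parameter, but never on time.

## 2 Preliminaries and Problem Formulation

Consider the system
$$dx_t=\big(f_\theta(x_t)+g_\theta(x_t)u_t\big)dt+dw_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w$ is a standard Brownian motion, and $\theta\in\mathbb R^p$ is unknown. For known smooth maps $f_i,g_i$, set
$$f^v:=\sum_{i=1}^pv_if_i,\qquad g^v:=\sum_{i=1}^pv_ig_i,\qquad f_\theta:=f_0+f^\theta,\qquad g_\theta:=g_0+g^\theta.$$
The regressor $\Phi(x,u)\in\mathbb R^{n\times p}$ is defined by $\Phi(x,u)v=f^v(x)+g^v(x)u$.

The safe set $\mathcal C$ is the closure of a bounded, connected, open set $D$ with smooth boundary, and $x_0\in D$. Fix a smooth $h:\mathcal C\to[0,1/e]$ that is positive on $D$, satisfies $\|\nabla h\|\le1$, and equals the distance to $\partial\mathcal C$ near $\partial\mathcal C$. Put $\ell:=-\log h\ge1$.

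**Assumption 1.** The true parameter belongs to the open set
$$\Theta:=\{\theta\in\mathbb R^p: g_\theta^T\nabla h\ne0\text{ everywhere on }\partial\mathcal C\}.$$

**Remark 1.** This is the relative degree condition of [7, Assumption 1], and it is all that the learner knows about $\theta$. For example, $n=m=1$ and $g_\theta=\theta$ give $\Theta=\mathbb R\setminus\{0\}$. We allow $m<n$, and $g_\theta$ may vanish inside $D$. Unbounded inputs must be permitted: by Girsanov's theorem, bounded inputs let the state leave $\mathcal C$ with positive probability.

**Definition 1.** A *policy* is a progressively measurable functional of the observed path and an independent random seed. It is *admissible for* $\theta$ if (1) has a weak solution that almost surely remains in $D$ for all $t\ge0$, with $\mathbb E_\theta\int_0^T\|u_t\|^2dt<\infty$ for every $T$.

Let $r(x,u):=q(x)+\frac12\|u\|^2$, with $q$ smooth and known. A known positive definite input weight or constant nonsingular diffusion matrix reduces to this setting by linear changes of variables. Define
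$$J_\theta(T,\pi):=\mathbb E_\theta\int_0^Tr(x_t,u_t)dt,\qquad R_\theta(T):=J_\theta(T,\pi)-\inf_{\pi'}J_\theta(T,\pi'),$$
where the infimum ranges over all policies admissible for $\theta$.

**Problem 1.** Find one policy that is admissible for every $\theta\in\Theta$ and whose regret grows as slowly as possible.

## 3 Logarithmic Barrier Functions

In this section we tune the safeguarding controller $-g_\theta^T\nabla B_\theta$ to match the optimal policy at the boundary. The appropriate barrier function is
$$B_\theta:=a_\theta\ell,\qquad a_\theta:=\big(\|g_\theta^T\nabla h\|^2+h\big)^{-1}.\tag{2}$$
By Assumption 1, $a_\theta(x)$ is smooth and positive on $\mathcal C\times\Theta$.

Write $L_b:=\frac12\Delta+b^T\nabla$. Below, $M\ge1$ is large enough that on $\{h\le1/M\}$ the function $h$ is the distance to the boundary and $h|\Delta h|\le\frac14$.

**Definition 2.** A locally Lipschitz vector field $b$ on $D$ is *$M$-confining* if $\|b\|\le M/h$ on $D$ and $h\,b^T\nabla h\ge\frac34$ on $\{h\le1/M\}$.

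On $\{h\le1/M\}$ we have $L_bh^\gamma=\gamma h^{\gamma-2}\big(\frac{\gamma-1}2+hb^T\nabla h+\frac12h\Delta h\big)$, with a similar formula for $\ell$. A confining field therefore satisfies
$$L_bh^\gamma\ge\tfrac\gamma8h^{\gamma-2}\quad(0<\gamma\le1),\qquad L_b\ell\le-\tfrac18h^{-2}\tag{3}$$
on that set, and on all of $D$ up to additive constants.

This gives a maximum principle that needs no data on $\partial\mathcal C$. If $U\subset\{0<h<1/M\}$ is open and $v\in C^2(D)$ is bounded, then
$$L_bv\le0\text{ in }U\quad\Longrightarrow\quad\inf_Uv\ge\inf_{\partial U\cap D}v.\tag{4}$$
Indeed, for $\epsilon>0$ the function $v+\epsilon\ell$ blows up at $\partial\mathcal C$ and has no local minimum in $U$. The next lemma is proved in the Appendix.

**Lemma 1.** *Let $b$ be $M$-confining and $\beta\in(0,1)$.*

*(a) There are $\alpha\in(0,\beta)$ and $C$, depending only on $M,\beta,\mathcal C,h$, such that every bounded $W\in C^2(D)$ and $\lambda\in\mathbb R$ with*
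$$-Mh^{\beta-2}\le L_bW-\lambda\le Mh^{\beta-2}+M\|\nabla W\|^2$$
*satisfy $|\lambda|+\operatorname{osc}W+\sup h^{1-\alpha}\|\nabla W\|\le C$. By homogeneity, the bound is $CA$ if $|L_bW-\lambda|\le Ah^{\beta-2}$.*

*(b) Let $F=O(h^{\beta-2})$ be locally Lipschitz, and let $g$ be a smooth matrix function on $\mathcal C$, possibly zero. Then there are a bounded $W\in C^2(D)$ and $\lambda\in\mathbb R$ with $L_bW-\frac12\|g^T\nabla W\|^2+F=\lambda$.*

We now solve the Hamilton–Jacobi–Bellman equation
$$\tfrac12\Delta V+f_\theta^T\nabla V-\tfrac12\|g_\theta^T\nabla V\|^2+q=\lambda.\tag{5}$$

**Proposition 1.** *For each $\theta\in\Theta$, equation (5) has a unique solution $(V_\theta,\lambda_\theta)$ such that $W_\theta:=V_\theta-B_\theta$ is $C^2$, bounded, and zero at $x_0$. The map $\theta\mapsto\lambda_\theta$ is continuous.*

*Set $k_\theta:=-g_\theta^T\nabla V_\theta$ and $\nu_\theta:=a_\theta g_\theta^T\nabla h$. Then $K_\theta:=\partial_\theta k_\theta$ exists and is locally Lipschitz in $x$. Locally uniformly in $\theta$, for some $\alpha>0$ and all small $v$,*
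$$\|\nabla V_\theta\|\le C/h,\qquad hk_\theta=\nu_\theta+O(h^\alpha),\qquad hK_\theta=\partial_\theta\nu_\theta+O(h^\alpha),\tag{6}$$
$$\|k_{\theta+v}-k_\theta-K_\theta v\|\le C\|v\|^2/h,\qquad\|K_{\theta+v}-K_\theta\|\le C\|v\|/h.\tag{7}$$

*Proof.* We have $\nabla B_\theta=-a_\theta\nabla h/h+\ell\nabla a_\theta$ and $a_\theta\|g_\theta^T\nabla h\|^2=1-a_\theta h$. Hence $\frac12\Delta B_\theta$ and $\frac12\|g_\theta^T\nabla B_\theta\|^2$ have the same leading term $a_\theta/(2h^2)$. The left side of (5) at $V=B_\theta$ thus has the form
$$F_\theta=(\varphi_0+\varphi_1\ell)/h+\varphi_2\ell^2,$$
with $\varphi_i$ smooth on $\mathcal C\times\Theta$. So $F_\theta$ and its $\theta$-derivatives are $O(h^{-3/2})$.

The safeguarded drift $b_\theta:=f_\theta-g_\theta g_\theta^T\nabla B_\theta$ and its $\theta$-derivatives are $O(1/h)$, and $hb_\theta^T\nabla h=1+O(h\ell)$. Thus $b_\theta$ is confining, and remains so under locally Lipschitz perturbations of size $O(h^{\alpha-1})$ with $\alpha>0$.

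With $V=B_\theta+W$, equation (5) reads
$$\tfrac12\Delta W+P(\theta,\nabla W)=\lambda,\qquad P(\theta,z):=b_\theta^Tz-\tfrac12\|g_\theta^Tz\|^2+F_\theta.$$
Lemma 1 gives a bounded solution with $\|\nabla W_\theta\|\le Ch^{\alpha-1}$ and $\alpha<\frac12$. We decrease $\alpha$ at each further use of the lemma. For $z=O(h^{\alpha-1})$,
$$\|\partial_\theta P\|+\|\partial_\theta^2P\|\le Ch^{\alpha-2},\qquad\|\partial_\theta\partial_zP\|\le C/h,\qquad\|\partial_z^2P\|\le C.$$

Let $X:=W_{\theta+v}-W_\theta$ and $b':=b_\theta-\frac12g_\theta g_\theta^T\nabla(W_{\theta+v}+W_\theta)$. Subtracting the two equations gives
$$L_{b'}X-(\lambda_{\theta+v}-\lambda_\theta)=O(\|v\|h^{\alpha-2}).$$
By Lemma 1(a), $|\lambda_{\theta+v}-\lambda_\theta|+h^{1-\alpha}\|\nabla X\|\le C\|v\|$. The same argument with $v=0$, applied to two solutions, proves uniqueness.

Let $L_\theta$ be the generator with the confining drift $f_\theta+g_\theta k_\theta=\partial_zP(\theta,\nabla W_\theta)$. By Lemma 1, there are bounded $X_i$ with $\nabla X_i=O(h^{\alpha-1})$ such that $L_\theta X_i+\partial_{\theta_i}P(\theta,\nabla W_\theta)$ is constant. Taylor's formula shows that $L_\theta(X-\sum v_iX_i)$ equals a constant plus $O(\|v\|^2h^{\alpha-2})$. Lemma 1(a) then gives $\|\nabla(X-\sum v_iX_i)\|\le C\|v\|^2/h$.

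This proves the first bound in (7), where $K_\theta$ has columns $-g_i^T\nabla V_\theta-g_\theta^T\nabla(\partial_{\theta_i}B_\theta+X_i)$, and (6) follows. For the second bound in (7), compare the expansions about $\theta$ and $\theta+v$ at points at distance $\|v\|$ from $\theta$. ∎

## 4 Ergodic Dynamic Programming

### 4.1 Regret and Policy Error

For a given policy, define
$$e_t:=u_t-k_\theta(x_t),\qquad\mathcal E_\theta(t):=\mathbb E_\theta\int_0^t\|e_s\|^2ds,\qquad Y_t:=\int_0^th(x_s)^{-2}ds.$$
Itô's formula and (5) give
$$dV_\theta(x_t)=\big(\lambda_\theta-r(x_t,u_t)+\tfrac12\|e_t\|^2\big)dt+\nabla V_\theta^Tdw_t.\tag{8}$$
The following lemma reduces regret to policy error. Its proof must handle the unbounded terminal value $V_\theta(x_T)$.

**Lemma 2.** *The feedback $k_\theta$ is admissible for $\theta$. Every policy admissible for $\theta$ has $\mathcal E_\theta(t)<\infty$ and satisfies*
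$$\mathbb E_\theta\ell(x_t)\le C(1+\mathcal E_\theta(t)),\qquad\mathbb E_\theta Y_t\le C(1+t+\mathcal E_\theta(t)),\tag{9}$$
$$\tfrac12\mathcal E_\theta(T-1)-C\le R_\theta(T)\le\tfrac12\mathcal E_\theta(T)+C\qquad(T\ge1).\tag{10}$$
*The constants do not depend on the policy.*

*Proof.* By (3) and Young's inequality, the drift of $\ell(x_t)$ is at most
$$-\tfrac1{16}h^{-2}+C(1+\|e_t\|^2).\tag{11}$$
When $e=0$, stop at level $\ell=i$ and let $i\to\infty$. This shows that the boundary is never reached and $\mathbb EY_t<\infty$, so $k_\theta$ is admissible.

Now take any admissible policy. For $0<\gamma\le\frac12$, let $\ell_\gamma:=(1-h^\gamma)/\gamma$, which is bounded and satisfies $0\le\ell_\gamma\le\ell$. Its drift is at least
$$\tfrac14h^{\gamma-2}-Ch^{\gamma-1}(1+\|u\|)\ge\tfrac18h^{\gamma-2}-C(1+\|u\|^2),$$
with $C$ independent of $\gamma$. Localization gives
$$\tfrac18\mathbb E\int_0^th^{\gamma-2}ds\le\mathbb E\ell_\gamma(x_t)+C\,\mathbb E\int_0^t(1+\|u\|^2)ds.$$
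Taking $\gamma=\frac12$ shows that $\mathbb E\ell(x_t)<\infty$ for almost every $t$. Letting $\gamma\to0$ at such times gives $\mathbb EY_t<\infty$ for all $t$. Thus $\mathcal E_\theta(t)<\infty$, and stochastic integrals with integrands $O(1/h)$ are martingales. Integrating (11) gives the second bound in (9). Applying (11) to $\exp(t/16)\ell(x_t)$ and using $h^{-2}\ge\ell$ gives the first.

Since $V_\theta$ is bounded below, (8) yields $J_\theta(T,\pi)-\lambda_\theta T\le\frac12\mathcal E_\theta(T)+C$. For $t\in[T-1,T]$, it also yields
$$J_\theta(T,\pi)-\lambda_\theta T\ge\tfrac12\mathcal E_\theta(T-1)-C\,\mathbb E\ell(x_t)+\tfrac12\mathbb E\int_t^T\|u\|^2ds.\tag{12}$$
Put $\eta(t):=t-T+1$ and $A:=\mathbb E\int_{T-1}^T\eta\|u\|^2dt$. Itô's formula for $\eta\,\ell_{1/2}(x_t)$ gives $\mathbb E\int_{T-1}^T\eta h^{-3/2}dt\le C(1+A)$. Since $\ell\le\epsilon\eta h^{-3/2}-\log(\epsilon\eta)$ for every $\epsilon>0$,
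$$\int_{T-1}^T\mathbb E\ell(x_t)dt\le C\epsilon A+C_\epsilon.$$
Average (12) over $t$. Its last term becomes $A/2$, so a small $\epsilon$ gives $J_\theta(T,\pi)-\lambda_\theta T\ge\frac12\mathcal E_\theta(T-1)-C$. In particular, $\inf_{\pi'}J_\theta(T,\pi')=\lambda_\theta T+O(1)$, and (10) follows. ∎

### 4.2 Long-Run Averages

Call a locally Lipschitz $F:D\to\mathbb R$ *regular* if $h^2F=\varphi+O(h^\beta)$ for some $\beta>0$ and some $\varphi$ smooth on $\mathcal C$.

**Lemma 3.** *For each regular $F$, there are a number $\langle F\rangle_\theta$ and $\psi\in C^2(D)$ such that $L_\theta\psi+F=\langle F\rangle_\theta$, $|\psi|\le C\ell$, and $\|\nabla\psi\|\le C/h$. Every admissible policy satisfies*
$$\mathbb E_\theta\Big|\int_0^tF(x_s)ds-t\langle F\rangle_\theta\Big|\le C\sqrt{(1+t+\mathcal E_\theta(t))(1+\mathcal E_\theta(t))}.\tag{13}$$
*In particular, $\langle F\rangle_\theta$ is the long-run average of $F$ under $k_\theta$. It is positive if $F\ge0$ and $F\not\equiv0$. If regular functions $F_\vartheta$ satisfy $|F_\vartheta-F_\theta|\le C\|\vartheta-\theta\|h^{-2}$, then $\langle F_\vartheta\rangle_\vartheta\to\langle F_\theta\rangle_\theta$ as $\vartheta\to\theta$.*

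*Proof.* By (6), $L_\theta(2\varphi\ell)=-\varphi h^{-2}+O(h^{\alpha-2})$. Lemma 1 therefore provides $\psi$ as $2\varphi\ell$ plus a bounded function. Itô's formula gives
$$\int_0^tF(x_s)ds-t\langle F\rangle_\theta=\psi(x_0)-\psi(x_t)+\int_0^t\nabla\psi^T(g_\theta e_s\,ds+dw_s),\tag{14}$$
and (13) follows from (9) and the Cauchy–Schwarz inequality.

For positivity, it suffices to treat compactly supported $F$, for which $\psi$ is bounded. If $\langle F\rangle_\theta=0$, then $L_\theta\psi\le0$. By (4), $\psi$ attains its infimum in $D$. The strong maximum principle makes $\psi$ constant, so $F\equiv0$.

Finally, if $\psi$ corresponds to $F_\theta$, then (7) gives $L_\vartheta\psi+F_\vartheta=\langle F_\theta\rangle_\theta+O(\|\vartheta-\theta\|h^{-2})$. Average this identity along the system with parameter $\vartheta$ and feedback $k_\vartheta$, using (9). ∎

### 4.3 Excitation at the Boundary

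Let $\Phi_\theta^*(x):=\Phi(x,k_\theta(x))$. By (6), the entries of $\Phi_\theta^{*T}\Phi_\theta^*$ and $K_\theta^TK_\theta$ are regular. Define
$$\mathcal I_\theta:=\langle\Phi_\theta^{*T}\Phi_\theta^*\rangle_\theta,\qquad\mathcal H_\theta:=\langle K_\theta^TK_\theta\rangle_\theta,\qquad c^*(\theta):=\tfrac12\operatorname{tr}(\mathcal H_\theta\mathcal I_\theta^{-1}),$$
the last when $\mathcal I_\theta\succ0$. Both matrices are continuous in $\theta$ by Lemma 3. The next criterion can be checked without solving (5).

**Proposition 2.** *Suppose that the pairs $(f_i,g_i)$, $1\le i\le p$, are linearly independent on $\mathcal C$, and that for every $v$,*
$$g^vg_\theta^T\nabla h=0\text{ on }\partial\mathcal C\quad\Longrightarrow\quad g^v=0\text{ on }\mathcal C.\tag{15}$$
*Then $\mathcal I_\theta\succ0$.*

*Proof.* If $v^T\mathcal I_\theta v=0$, Lemma 3 gives $f^v+g^vk_\theta=0$ on $D$. Multiply by $h$ and approach the boundary. By (6), $g^vg_\theta^T\nabla h=0$ there. Hence $g^v=0$, then $f^v=0$, and so $v=0$. ∎

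## 5 Safe Exploration via Penalized Least Squares

We now construct the learning policy. With $\Phi_t:=\Phi(x_t,u_t)$, define
$$S_t:=I_p+\int_0^t\Phi_s^T\Phi_sds,\qquad\hat\theta_t:=S_t^{-1}\int_0^t\Phi_s^T\big(dx_s-(f_0+g_0u_s)ds\big).$$
Then $\hat\theta_t-\theta=S_t^{-1}(N_t-\theta)$, where $N_t:=\int_0^t\Phi_s^Tdw_s$.

A second barrier function keeps the estimates inside $\Theta$. Fix a smooth $\kappa:\Theta\to[1,\infty)$ with compact sublevel sets such that, on $D$,
$$L_\vartheta\ell\le-\tfrac18h^{-2}+\kappa(\vartheta),\qquad|V_\vartheta|\le\kappa(\vartheta)\ell,\qquad\|\nabla V_\vartheta\|+\|k_\vartheta\|\le\kappa(\vartheta)/h.\tag{16}$$
Such a function exists by a partition of unity, since the constants of Section 3 are locally bounded. It depends only on known data.

For $j\ge0$, set
$$\tau_j:=\inf\{t\ge0:\log((1+t)\det S_t)\ge j^{1/3}\},\qquad Q_j(\vartheta):=\|\vartheta-\hat\theta_{\tau_j}\|^2_{S_{\tau_j}}+\kappa(\vartheta).$$
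At time $\tau_j$, select $\vartheta_j\in\Theta$ as follows, breaking ties lexicographically.

- If $S_{\tau_j}\succeq\sqrt{1+\tau_j}\,I_p$, the epoch is *greedy*: $\vartheta_j$ minimizes $Q_j$.
- Otherwise it is *optimistic*: $\vartheta_j$ minimizes $\lambda_\vartheta$ over the compact set $\{Q_j\le\min Q_j+j\}$.

On $[\tau_j,\tau_{j+1})$, put $\vartheta(t):=\vartheta_j$ and apply
$$u_t=k_{\vartheta_j}(x_t)=-g_{\vartheta_j}^T\nabla W_{\vartheta_j}-g_{\vartheta_j}^T\nabla B_{\vartheta_j}.\tag{17}$$
This is a learned policy plus a safeguarding controller, as in [7], but the safeguarding controller is now learned too.

We use the self-normalized inequality [8]. If $X$ is a continuous vector local martingale with $X_0=0$ and quadratic variation $[X]$, then
$$\mathbb P\Big(\sup_t\big\{\|X_t\|^2_{(I+[X]_t)^{-1}}-\log\det(I+[X]_t)\big\}>s\Big)\le\exp(-s/2).\tag{18}$$
It follows by averaging $\exp(v^TX_t-\frac12v^T[X]_tv)$ over a standard Gaussian $v$ and applying the maximal inequality. By localization, it also holds up to a lifetime.

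Apply (18) to $N$, to $\int\nabla\ell^Tdw$, to $\int(\nabla V_\theta-\nabla V_{\vartheta(s)})^Tdw$, and to $\int\nabla\psi^Tdw$ for each $\psi$ that Lemma 3 associates with an entry of $\mathcal I_\theta$ or $\mathcal H_\theta$. Let $\xi$ be the maximum of $1$ and these finitely many suprema. Then $Z:=\exp\sqrt\xi$ has moments of all orders. For quantities evaluated up to time $t$, write
$$X\lesssim X'\quad\text{if}\quad X\le C\big(Z\log(3+t)\big)^CX'\ \text{ almost surely, for all }t.$$

**Theorem 1.** *The policy (17) is admissible for every $\theta\in\Theta$. With $\varepsilon_t:=\Phi_t(\theta-\vartheta(t))$, it satisfies*
$$\|\vartheta(t)-\theta\|_{S_t}^2+\kappa(\vartheta(t))+\int_0^t\|\varepsilon_s\|^2ds\lesssim1,\qquad Y_t\lesssim1+t,\qquad\ell(x_t)\lesssim\sqrt{1+t}.\tag{19}$$
*The number of epochs begun by time $t$ is $\lesssim1$.*

*Proof.* The drift is locally Lipschitz on each epoch. Hence a unique strong solution exists until the first time $\zeta$ at which the state reaches $\partial\mathcal C$ or the update times accumulate. Fix $t<\zeta$ in epoch $j$, and let $\Lambda_t:=\xi+\log((1+t)\det S_t)$, so that $j\le\Lambda_t^3$. By (18),
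$$Q_j(\theta)\le C(\xi+j^{1/3}).\tag{20}$$
Both selection rules therefore give $Q_j(\vartheta_j)\le C\Lambda_t^3$. Within an epoch, $1+t$ and $\det S_t$ grow by factors less than $3$, so $S_t\preceq3S_{\tau_j}$. Consequently,
$$\|\vartheta(t)-\theta\|_{S_t}^2+\kappa(\vartheta(t))\le C\Lambda_t^3.$$
Since $\int_{\tau_j}^t\|\varepsilon\|^2ds\le\|\vartheta_j-\theta\|^2_{S_t}$, summing over epochs gives $\int_0^t\|\varepsilon\|^2ds\le C\Lambda_t^6$.

The true drift is the drift of $L_{\vartheta(t)}$ plus $\varepsilon_t$. By (16), (18), and $\|\varepsilon\|/h\le\frac1{16}h^{-2}+4\|\varepsilon\|^2$, for all $s\le t$,
$$\ell(x_t)-\ell(x_s)+\tfrac1{16}(Y_t-Y_s)\le C(1+t-s)\Lambda_t^6+2\sqrt{(1+Y_t)(\xi+\log(1+Y_t))}.\tag{21}$$
Let $\Xi_t:=\xi+\log(1+t)$. By (16), $\det S_t\le(1+C\Lambda_t^6Y_t)^p$, which implies
$$\Lambda_t\le C\big(\Xi_t+\log(1+Y_t)\big).$$
Taking $s=0$ in (21) gives $1+Y_t\le C(1+t)\Xi_t^6(1+Y_t)^{3/4}$. Thus $\log(1+Y_t)+\Lambda_t\le C\Xi_t$. Substituting back in (21) yields
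$$\ell(x_t)+Y_t\le C(1+t)\Xi_t^6.$$
Both $\ell(x_t)$ and the epoch count are bounded on bounded time intervals, so $\zeta=\infty$ almost surely. Also $\int_0^t\|u\|^2ds\le C\Lambda_t^6Y_t$ is integrable, which proves admissibility.

Only the last bound in (19) remains, and only for $t\ge1$. Choose $s\in[t-1,t]$ with $h(x_s)^{-2}\le Y_t$. Then $\ell(x_s)\lesssim1$, and (21) gives the claim. ∎

**Remark 2.** The estimated control direction may be wrong at first. Safety holds because the barrier contributes a restoring term proportional to $Y_t$, whereas the cumulative squared model error grows only like a power of $\log Y_t$.

### 5.1 Regret Analysis

The next theorem shows that the policy attains both rates without being told which one applies.

**Theorem 2.** *For every $\theta\in\Theta$ and $T\ge3$, the policy (17) satisfies*
$$R_\theta(T)\le C\sqrt T(\log T)^C.$$
*If $\mathcal I_\theta\succ0$, it satisfies*
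$$R_\theta(T)\le c^*(\theta)\log T+C.$$
*The constants are uniform on compact subsets of $\Theta$ and of $\{\theta:\mathcal I_\theta\succ0\}$, respectively.*

*Proof.* Use (7) when $\vartheta(t)$ is in a fixed small ball about $\theta$, and (16) and (19) otherwise. In both cases,
$$\|e_t\|\lesssim\frac{\|\vartheta(t)-\theta\|}{h},\qquad\|e_t-K_\theta(\vartheta(t)-\theta)\|\lesssim\frac{\|\vartheta(t)-\theta\|^2}{h}.\tag{22}$$

*Step 1: the square-root bound.* We claim that
$$\int_0^t\|e_s\|^2ds\lesssim\sqrt{1+t}.\tag{23}$$
It suffices to bound the contribution of each epoch. In a greedy epoch, (19) gives $\|\vartheta_j-\theta\|^2\lesssim(1+\tau_j)^{-1/2}$, and $Y\lesssim1+\tau_j$ throughout. The bound follows from (22).

By (20), $Q_j(\theta)\le j$ for all $j\ge j_0:=\lceil C\xi\rceil$. The earlier epochs end by time $\exp(j_0^{1/3})\le CZ$, so they contribute $\lesssim1$. In an optimistic epoch with $j\ge j_0$, the true parameter is a candidate, and hence $\lambda_{\vartheta_j}\le\lambda_\theta$. Moreover,
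$$dV_{\vartheta_j}(x_s)=\big(\lambda_{\vartheta_j}-r+\nabla V_{\vartheta_j}^T\varepsilon_s\big)ds+\nabla V_{\vartheta_j}^Tdw_s.$$
Subtracting this from (8) gives
$$\tfrac12\|e_s\|^2ds\le d(V_\theta-V_{\vartheta_j})+\nabla V_{\vartheta_j}^T\varepsilon_s\,ds-\nabla(V_\theta-V_{\vartheta_j})^Tdw_s.$$
By (16), (18), and (19), each term on the right integrates to $\lesssim\sqrt{1+t}$. This proves (23), and (10) gives the first assertion.

*Step 2: excitation.* Assume now that $\mathcal I_\theta\succ0$. We have
$$\|\Phi_s^T\Phi_s-\Phi_\theta^{*T}\Phi_\theta^*(x_s)\|\le C(\|e_s\|/h+\|e_s\|^2).\tag{24}$$
Together with (14), (18), and (19), this gives
$$\|S_t-t\mathcal I_\theta\|+\Big\|\int_0^tK_\theta^TK_\theta\,ds-t\mathcal H_\theta\Big\|\lesssim\Big((1+t)\Big(1+\int_0^t\|e\|^2ds\Big)\Big)^{1/2}.\tag{25}$$
By (23), the right side is $\lesssim(1+t)^{3/4}$. Thus either $S_t\succeq\frac t2\mathcal I_\theta$ or $1+t\lesssim1$. As $S_t\succeq I_p$, in both cases
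$$\|S_t^{-1}\|+\|\vartheta(t)-\theta\|^2\lesssim(1+t)^{-1}.\tag{26}$$
By (22), every epoch now contributes $\lesssim1$. Hence $\int_0^t\|e\|^2ds\lesssim1$, and the bound in (25) improves to $\sqrt{1+t}$.

*Step 3: the leading constant.* Since $1+\tau_j\le\exp(j^{1/3})$, the factor hidden by $\lesssim$ in epoch $j$ is at most $C(Z(2+j))^C$. Define deterministic times $t_j$ by
$$t_j^{p+1}\det\mathcal I_\theta=\exp(j^{1/3}).$$
The number $1+\tau_j$ and the $p$ eigenvalues of $\mathcal I_\theta^{-1/2}S_{\tau_j}\mathcal I_\theta^{-1/2}$ have geometric mean $t_j$. By Step 2, each of them is comparable to $1+\tau_j$ in the sense of $\lesssim$, and differs from it by $\lesssim\sqrt{1+\tau_j}$. Therefore
$$|\tau_j-t_j|+\|S_{\tau_j}-t_j\mathcal I_\theta\|+\|N_{\tau_j}\|\lesssim\sqrt{t_j},\qquad\|S_{\tau_j}^{-1}\|\lesssim1/t_j,\tag{27}$$
where the bound on $N_{\tau_j}$ comes from (18).

Suppose that epoch $j$ is greedy and $\vartheta_j$ lies in a fixed small ball about $\theta$. The first-order condition $2S_{\tau_j}(\vartheta_j-\hat\theta_{\tau_j})=-\nabla\kappa(\vartheta_j)$ then gives $\|\vartheta_j-\hat\theta_{\tau_j}\|\lesssim1/t_j$. In every other case, (26) forces $t_j\lesssim1$, and the same bound follows from $Q_j(\vartheta_j)\lesssim1$. With $\eta_j:=(t_j\mathcal I_\theta)^{-1}N_{\tau_j}$, we obtain from (27)
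$$\|\vartheta_j-\theta-\eta_j\|\lesssim t_j^{-1},\qquad\|\eta_j\|\lesssim t_j^{-1/2}.$$
Now (22), (25), and (27) give
$$\Big|\int_{\tau_j}^{\tau_{j+1}}\|e\|^2ds-(t_{j+1}-t_j)\,\eta_j^T\mathcal H_\theta\eta_j\Big|\lesssim t_j^{-1/2}.$$
Since $S_{\tau_j}$ is bounded, $\mathbb EN_{\tau_j}N_{\tau_j}^T=\mathbb ES_{\tau_j}-I_p$. Taking expectations and using (27) again yields
$$\mathbb E\int_{\tau_j}^{\tau_{j+1}}\|e\|^2ds=2c^*(\theta)\frac{t_{j+1}-t_j}{t_j}+O\big((2+j)^Ct_j^{-1/2}\big).$$
Here $(t_{j+1}-t_j)/t_j=\log(t_{j+1}/t_j)+O((1+j)^{-4/3})$. All errors are summable, so
$$\mathbb E\int_0^{\tau_i}\|e\|^2ds\le2c^*(\theta)\log t_i+C.$$

Let $i$ be the first index with $t_i\ge2T$. By (27), $\mathbb P(\tau_i<T)\le C(\log T)^CT^{-1/2}$. Since $\int_0^T\|e\|^2ds\lesssim1$, the Cauchy–Schwarz inequality shows that this event contributes $O(1)$ to $\mathcal E_\theta(T)$. Thus $\mathcal E_\theta(T)\le2c^*(\theta)\log T+C$, and (10) completes the proof. ∎

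### 5.2 Lower Bounds

These guarantees cannot be improved, apart from the logarithms in the square-root bound, even if the learner knows an arbitrarily small neighborhood of the parameter.

**Theorem 3.** *Let $U\subset\Theta$ be a neighborhood of $\theta_0$, and consider any policy admissible for every $\theta\in U$.*

*(a) If $\mathcal I_{\theta_0}\succ0$, then $\displaystyle\liminf_{T\to\infty}\sup_{\theta\in U}R_\theta(T)/\log T\ge c^*(\theta_0)$.*

*(b) If $\mathcal I_{\theta_0}v=0$ and $\mathcal H_{\theta_0}v\ne0$ for some $v$, then $\displaystyle\liminf_{T\to\infty}\sup_{\theta\in U}R_\theta(T)/\sqrt T>0$.*

*Proof.* Let $\mathcal F_t$ be generated by the seed and the path up to time $t$. The drift has finite energy under every $\theta\in U$. By Girsanov's theorem for processes of diffusion type [16, Ch. 7], the laws on $\mathcal F_t$ are equivalent, with likelihood proportional to
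$$\exp\big(\theta^TS_t\hat\theta_t-\tfrac12\theta^T(S_t-I_p)\theta\big).$$
By (10), it suffices to bound $\mathcal E_\theta$ from below.

(a) Fix $\epsilon>0$. Put $\bar{\mathcal I}:=(1+\epsilon)\mathcal I_{\theta_0}$ and $\bar c:=2c^*(\theta_0)/(1+\epsilon)-\epsilon$. Let $\chi:D\to[0,1]$ be smooth, compactly supported, and equal to one on $\{h\ge\delta\}$. Define
$$\Psi:=\chi K_{\theta_0},\qquad F_\theta:=\operatorname{tr}\big((2K_\theta-\Psi)\bar{\mathcal I}^{-1}\Psi^T\big).$$
By (6), $L_{\theta_0}h^{-1/4}\le-\frac1{16}h^{-9/4}+C$. Hence $h^{-9/4}$ has bounded expected time averages under $k_{\theta_0}$. Since
$$\big|F_{\theta_0}-\operatorname{tr}(K_{\theta_0}\bar{\mathcal I}^{-1}K_{\theta_0}^T)\big|\le C\delta^{1/4}h^{-9/4},$$
a small $\delta$ ensures $\langle F_{\theta_0}\rangle_{\theta_0}>\bar c$. By Lemma 3, there is a closed cube in $U$ about $\theta_0$ on which $\langle F_\theta\rangle_\theta\ge\bar c$ and $\mathcal I_\theta\preceq(1+\epsilon/2)\mathcal I_{\theta_0}$.

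Draw $\theta$ from a product $\rho$ of rescaled $\cos^4$ densities vanishing on the boundary of this cube. Expectations now include this draw. Let $\sigma_t$ be the gradient of the log posterior density, evaluated at $\theta$. Integration by parts gives
$$\mathbb E[e_t\sigma_t^T\mid\mathcal F_t]=\mathbb E[K_\theta(x_t)\mid\mathcal F_t],\qquad\mathbb E[\sigma_t\sigma_t^T\mid\mathcal F_t]=S_t-I_p-\mathbb E[\nabla^2\log\rho\mid\mathcal F_t],$$
and $\mathbb E\|\nabla^2\log\rho\|<\infty$. Let $\Omega_t:=\{S_t\preceq t\bar{\mathcal I}\}$ and $\Gamma_t:=t^{-1}\mathbf 1_{\Omega_t}\Psi(x_t)\bar{\mathcal I}^{-1}$. Take expectations in $\|e_t\|^2\ge2e_t^T\Gamma_t\sigma_t-\|\Gamma_t\sigma_t\|^2$. As $\Psi$ and $F_\theta$ are bounded,
$$\mathbb E\|e_t\|^2\ge\frac{\mathbb EF_\theta(x_t)-C\,\mathbb P(\Omega_t^c)}t-\frac C{t^2}.\tag{28}$$

Fix a large $T$. We may assume $\mathbb E\mathcal E_\theta(T)\le2c^*(\theta_0)\log T$, since otherwise the desired bound holds at this $T$. Then $\mathbb E\mathcal E_\theta(t)\le C\sqrt t$ for $t\in[\log^2T,T]$. By (9), (13), (24), and the Cauchy–Schwarz inequality, on this interval
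$$\mathbb E\|S_t-t\mathcal I_\theta\|+\Big|\mathbb E\int_0^t\big(F_\theta(x_s)-\langle F_\theta\rangle_\theta\big)ds\Big|\le Ct^{3/4}.$$
In particular, $\mathbb P(\Omega_t^c)\le Ct^{-1/4}$. Integrating (28), and treating its first term by parts, gives
$$\mathbb E\mathcal E_\theta(T)\ge\bar c\log(T/\log^2T)-C.$$
Let $T\to\infty$ and then $\epsilon\to0$.

(b) By Lemma 3, $\Phi^*_{\theta_0}v\equiv0$, so $\Phi_tv=g^v(u_t-k_{\theta_0}(x_t))$. Set $\theta_1:=\theta_0+T^{-1/4}v$. Suppose that $\mathcal E_{\theta_i}(T)\le\epsilon\sqrt T$ for $i=0,1$ along a sequence $T\to\infty$. On $\mathcal F_T$,
$$\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_{\theta_1})=\frac1{2\sqrt T}\,\mathbb E_{\theta_0}\int_0^T\|\Phi_tv\|^2dt\le C\epsilon.$$
By the Markov and Pinsker inequalities, both integrals $\int_0^T\|u-k_{\theta_i}\|^2dt$ are at most $\sqrt{\epsilon T}$ with $\mathbb P_{\theta_0}$-probability at least $1-C\sqrt\epsilon$. On that event, (7) gives
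$$4\sqrt\epsilon\ge\frac1{\sqrt T}\int_0^T\|k_{\theta_1}-k_{\theta_0}\|^2dt\ge\frac1{2T}\int_0^T\|K_{\theta_0}v\|^2dt-\frac{CY_T}{T^{3/2}}.$$
By (9) and (13), the right side tends in $\mathbb P_{\theta_0}$-probability to $\frac12v^T\mathcal H_{\theta_0}v>0$. This is a contradiction for small $\epsilon$. ∎

## 6 Examples

**Linear System.** Consider $dx=(Ax+Gu)dt+dw$, with every entry of $A$ and $G$ unknown. Every unit vector is the inward normal at some point of $\partial\mathcal C$, so $\Theta=\{\operatorname{rank}G=n\}$. On the boundary, $\nu_\theta=G^T\nabla h/\|G^T\nabla h\|^2$. There are three cases.

1. If $\operatorname{rank}G<n$, choose a unit vector $z$ with $z^TG=0$. While the state is safe, $z^Tx$ is a Brownian motion with bounded drift. No policy is admissible.
2. If $\operatorname{rank}G=n=m$, then $G'G^T=0$ implies $G'=0$, so Proposition 2 applies. Rescaling $G$ changes $\nu_\theta$ to first order, so $\mathcal H_\theta\ne0$ and $c^*(\theta)>0$. The optimal regret is $c^*(\theta)\log T$ to leading order, in the local minimax sense.
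3. If $\operatorname{rank}G=n<m$, choose $G'\ne0$ with $G'G^T=0$, and let $v=(0,G')$. Then $\Phi_\theta^*v=-G'G^T\nabla V_\theta=0$. However, $hK_\theta v$ has boundary values $G'^T\nabla h/\|G^T\nabla h\|^2\not\equiv0$. By Theorems 2 and 3(b), the optimal regret has order $\sqrt T$ up to logarithms.

The second case contrasts with the unconstrained LQR, where a linear optimal feedback cannot distinguish changes in $A$ from changes in $G$. The hard constraint removes this degeneracy.

**Underactuated System.** Consider $dx=(Ax+(Gx+b)u)dt+dw$ on the unit ball of $\mathbb R^n$, with one input and with $A,G,b$ unknown. Assumption 1 says that $x^TGx+b^Tx$ does not vanish on the unit sphere. An affine map that vanishes on the sphere is zero, so (15) holds throughout $\Theta$. A single input thus achieves almost sure safety and logarithmic regret in every dimension.

**Single Integrator.** Consider $dx=(\mu+\gamma u)dt+dw$ with $q=0$, where $\mu\in\mathbb R^n$ and $\gamma\in\mathbb R\setminus\{0\}$ are unknown. Let $\varphi>0$ be the principal Dirichlet eigenfunction of the Laplacian on $D$. Then $V=\gamma^{-2}(\mu^Tx-\log\varphi)$ solves (5), and $V-B_\theta$ is bounded by Hopf's lemma. Hence
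$$k_\theta=\gamma^{-1}(\nabla\log\varphi-\mu),\qquad K_\theta=-\gamma^{-1}\Phi^*_\theta.$$
Proposition 2 applies and $\mathcal H_\theta=\gamma^{-2}\mathcal I_\theta$, so
$$c^*(\theta)=\frac{n+1}{2\gamma^2}.$$
This constant is independent of the safe set, and it is attained without knowing the sign of $\gamma$.

## 7 Conclusions

We have shown that a learned safeguarding controller keeps an unknown diffusion in its safe set with probability one, starting from no safe policy. When the optimal closed loop is exciting, which the constraint itself often ensures, the regret is logarithmic with the best possible constant. The classification is complete, up to logarithms, for fully unknown linear systems. For general parametrizations, the optimal rate remains open when $\{0\}\ne\ker\mathcal I_\theta\subset\ker\mathcal H_\theta$. The results rely on continuous observation, nondegenerate noise, and unbounded inputs. The policy also requires solutions of (5) and global minimization over $\Theta$, and we make no claim of computational efficiency.

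## References

[1] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

[2] H. Amann and M. G. Crandall. On some existence theorems for semi-linear elliptic equations. *Indiana Univ. Math. J.*, 27, 1978.

[3] J. Blanchet, L. Hao, and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

[4] A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

[5] S. Christensen, A. Holk Thomsen, and L. Trottner. Data-driven rules for multidimensional reflection problems. arXiv:2311.06639.

[6] A. Clark. Control barrier functions for stochastic systems. *Automatica*, 130, 2021.

[7] M. H. Cohen and C. Belta. Safe exploration in model-based reinforcement learning using control barrier functions. arXiv:2104.08171.

[8] V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

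[9] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[11] S. Hutchinson, N. Jiang, and M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.

[12] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations*. Academic Press, 1968.

[13] T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.*, 7, 1986.

[14] J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.*, 283, 1989.

[15] Y. Li, S. Das, J. Shamma, and N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411.

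[16] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

[17] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

[18] A. Porretta and M. Ricciardi. Ergodic problems for second-order mean field games with state constraints. arXiv:2310.02652.

[19] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895.

[20] B. Schiffer and L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. *L4DC*, 2026.

[21] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[22] O. So, A. Clark, and C. Fan. Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold. arXiv:2312.02430.

[23] C. K. Verginis, F. Djeumou, and U. Topcu. Safety-constrained learning and control using scarce data and reciprocal barriers. arXiv:2105.06526.

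[24] J. Wang, B. D. Lee, I. Ziemann, and N. Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261.

[25] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Autom. Control*, 2024.

## Appendix A Supporting Estimates

We prove Lemma 1, writing $L=L_b$. Three classical results are used.

- **Weak Harnack inequality** [9, Thm. 8.18]. If $8r\le h(x)$, and $v\ge0$ satisfies $Lv\le A$ on $\mathcal B_{4r}(x)$ with $A\ge0$, then the mean of $v$ on $\mathcal B_{2r}(x)$ is at most $C(\inf_{\mathcal B_r(x)}v+Ar^2)$. Here $C$ depends only on $n$ and $M$. The inequality can be iterated along centers spaced at most $r$ apart.
- **Interior gradient estimate** [12, Ch. 4]. If a scalar $C^2$ function satisfies $|v|\le A$ and $|\Delta v|\le A(1+\|\nabla v\|^2)$ on the unit ball, then $\|\nabla v(0)\|\le C(n,A)$.
- **Sub- and supersolutions** [2]. On a smooth bounded domain, a semilinear Dirichlet problem whose nonlinearity is continuous, smooth in $(v,\nabla v)$, and at most quadratic in $\nabla v$ has a solution between any ordered subsolution and supersolution.

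*Proof of Lemma 1(a).*

*Step 1: the constant $\lambda$.* Let $z_\pm:=W\pm(16M/\beta)h^\beta$. Add a constant to $W$ so that $\inf z_-=0$, and set $y:=1-\exp(-4Mz_-)$. We have $\|\nabla W\|^2\le2\|\nabla z_-\|^2+Ch^{2\beta-2}$ and $h^{2\beta-2}=o(h^{\beta-2})$. Hence (3) gives
$$Lz_+\ge\lambda+Mh^{\beta-2}-C,\qquad Ly\le4M\exp(-4Mz_-)\big(\lambda+C-\tfrac M2h^{\beta-2}\big).$$
Every bounded $v\in C^2(D)$ satisfies $\inf Lv\le0\le\sup Lv$, as one sees at the minima of $\pm v+\epsilon\ell$ when $\epsilon\to0$. Applying this to $z_+$ and $y$ gives $|\lambda|\le C$. Consequently $Lz_+\ge-C$ and $Ly\le C$ on $D$, while $Lz_+\ge0\ge Ly$ on $\{h<\delta\}$ for a small fixed $\delta$.

*Step 2: the oscillation.* By (4), the function $y$ attains its infimum $0$ at some $x_*\in\{h\ge\delta\}$, and $z_+$ attains its supremum in the same set. For a small fixed $r$, the weak Harnack inequality bounds the mean of $y$ on $\mathcal B_{2r}(x_*)$ by $\frac14$. Thus $y\le\frac12$, and hence $z_+\le C$, on at least half of that ball.

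The function $v:=\sup z_+-z_+$ is nonnegative, satisfies $Lv\le C$, and vanishes somewhere in the compact connected set $\{h\ge\delta\}$. A chain of balls bounds its mean on $\mathcal B_{2r}(x_*)$ by $C$. Therefore $\sup z_+\le C$ and $\operatorname{osc}W\le C$.

*Step 3: decay at the boundary.* Fix $\bar x\in\partial\mathcal C$, and let $D_r:=D\cap\mathcal B_r(\bar x)$ and $E_r:=\mathcal B_{r/2}(\bar x+2r\nabla h(\bar x))$. We claim that, for a large fixed $R$ and all small $r$, every bounded $v\in C^2(D)$ with $v\ge0$ and $Lv\le0$ on $D_{3Rr}$ satisfies
$$\inf_{D_r}v\ge\frac c{|E_r|}\int_{E_r}v.\tag{29}$$

Let $\Sigma:=\{h=2r,\ \|x-\bar x\|\le Rr\}$. Since the boundary is smooth, a bounded number of balls of radius $r/4$ centered on $\{h=2r\}$ connects $E_r$ to any point of $\Sigma$. The weak Harnack inequality thus gives (29) with $\Sigma$ in place of $D_r$. On $U:=\{0<h<2r,\ \|x-\bar x\|<Rr\}$, consider
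$$\phi:=\frac12+\frac h{4r}-\frac{\|x-\bar x\|^2}{R^2r^2}.$$
By (3), for large $R$,
$$L\phi\ge\frac1{rh}\Big(\frac1{32}-\frac{2n}{R^2}-\frac{2M}R\Big)\ge0.$$
Also $\phi\le1$ on $\Sigma$, $\phi\le0$ on the rest of $\partial U\cap D$, and $\phi\ge\frac14$ on $D_r$. Applying (4) to $v-(\inf_\Sigma v)\phi$ proves (29).

Apply (29) to $\sup_{D_{3Rr}}z_+-z_+$ and to $y-\inf_{D_{3Rr}}y$. By Step 2, the latter function is comparable to $z_--\inf_{D_{3Rr}}z_-$. Replace $z_\pm$ by $W$, at a cost $Cr^\beta$, and add the two inequalities. With $\omega(r):=\operatorname{osc}_{D_r}W$, this gives
$$\omega(r)\le(1-c)\,\omega(3Rr)+Cr^\beta.$$
Iteration yields $\omega(r)\le Cr^\alpha$ for some $\alpha\in(0,\beta)$.

*Step 4: the gradient.* Fix $x\in D$ and put $r=h(x)$. By Steps 2 and 3, $v(z):=r^{-\alpha}(W(x+rz/2)-W(x))$ is uniformly bounded on the unit ball. It satisfies $|\Delta v|\le C(1+\|\nabla v\|^2)$ there. The interior gradient estimate gives $\|\nabla W(x)\|\le Cr^{\alpha-1}$. ∎

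*Proof of Lemma 1(b).* For $\rho\in(0,1)$, consider
$$LW-\tfrac12\|g^T\nabla W\|^2+F=\rho W.$$
Choose $A$ large and then $A'\ge A$ large, independently of $\rho$. By (3), $\overline W:=A'/\rho-Ah^\beta\ge0$ is a supersolution and $-\overline W$ is a subsolution. On each domain $\{h>\epsilon\}$ with $\epsilon$ small, there is therefore a solution between them with zero boundary values.

Interior gradient, $W^{2,s}$, and Schauder estimates [9] give a subsequential limit $W_\rho\in C^2(D)$ as $\epsilon\to0$, with $|\rho W_\rho|\le A'$. Part (a), with a larger $M$, bounds $\operatorname{osc}W_\rho$ independently of $\rho$. By the same interior estimates, $W_\rho-W_\rho(x_0)$ and $\rho W_\rho(x_0)$ converge along a sequence $\rho\to0$ to the required pair $(W,\lambda)$. ∎
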